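# When Does Freon Freeze? Inverted Spectra Converge Until They Reach the Pseudoinverse

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Freon` optimizer moves along $(GG^\top)^{-c}G$. For its best reported exponents, $c>1/2$, the smallest singular values of the gradient $G$ receive the largest weights. The update can then be almost orthogonal to the gradient, and the existing convergence theory does not apply. We determine how far a spectrum can be inverted before descent freezes at a non-stationary point. First, we prove that `Freon` with standard step-size rules minimizes every smooth strongly convex function, from every starting point, if and only if $c<1$. More generally, a spectral filter $\phi$ has this property if and only if $x\phi(x)\to0$ as $x\to0$. Second, we show that the transition is abrupt. With regularization $\nu$, the worst-case iteration count is polylogarithmic in $1/\nu$ for $c<1$, and of order $\nu^{-c}$ for $c\ge1$. Third, in a random feature model with a randomized line search, we find the exact price of inversion for $1/2<c<3/4$: order $r^{c/(1-c)}$ iterations at rank $r$. At the equivariant endpoint $c=1$, a constant fraction of the initial loss can remain forever.

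## 1 Introduction

Spectral optimizers keep the singular vectors of the gradient and replace its singular values. `Muon` (Jordan et al., 2024) sets them to one, which is steepest descent in the spectral norm (Bernstein and Newhouse, 2024). Shumaylov et al. (2026) went past this point with `Freon`, which maps $\sigma$ to $\sigma^{1-2c}$. They found that $c=2/3$ and $c=3/4$ train language models as well as `Muon`, although neither is steepest descent in a unitarily invariant norm. They also singled out the pseudoinverse update $c=1$ for its equivariance. Wu et al. (2026) likewise report gains from mild inversion, and instability from strong inversion.

The theory has not followed. Linear rates are known for the polar direction (Lau et al., 2025; Shulgin et al., 2026), and on quadratics for updates that rescale singular values by factors bounded above and below (Jawanpuria et al., 2026). Shumaylov et al. (2026) prove convergence for a wider class that includes random spectra. All these arguments bound the angle between the update and the gradient, and for $c>1/2$ there is no such bound. Degenerating angles are the classical way for a descent method to fail (Wolfe, 1969; see Diao, 2026, for a recent example). For BFGS on convex functions, failure is excluded through the matrix that the method stores (Powell, 1976; Byrd and Nocedal, 1989), but `Freon` stores nothing. We therefore ask: when an inverted update spends almost all of its length on directions with almost no gradient, does anything stop it from freezing?

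We show that something does. A short step overshoots in those very directions, and so regrows the singular values that made it short. Our contributions are as follows.

1. We replace the angle condition by a weaker one (Theorem 2.1). Small singular values may take nearly all of the *norm* of the update, provided they supply little of its *descent*. This yields an exact characterization of convergent filters, and the threshold $c=1$ (Theorem 2.3).

2. For `Freon` with regularization $\nu$ and $1/2<c<1$, angle bounds give at best order $\nu^{-(2c-1)}$ iterations. We reduce this to $\log^r(1/\nu)$, and show that order $\nu^{-c}$ is exact once $c\ge1$ (Theorem 2.5).

3. In the random feature model we prove a linear rate with polynomial constants, whose dependence on the rank is sharp for $c<3/4$ (Theorem 3.2). We also describe how the equivariant update freezes (Theorem 3.3, Proposition 3.4).

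## 2 Background and Methods

We consider a single layer $X\in\mathbb R^{m\times n}$, write $r=\min(m,n)$, and let $\|\cdot\|$ be the Frobenius or Euclidean norm. Unless stated otherwise, $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\kappa=L/\mu$, and $X_\star$ is the minimizer. Given the SVD $G_k=\nabla f(X_k)=U_k\operatorname{diag}(\sigma_k)V_k^\top$, *spectral descent* takes the step

$$X_{k+1}=X_k-t_kD_k,\qquad D_k=U_k\operatorname{diag}(p_k)V_k^\top,\qquad p_k\in\mathbb R^r_{\ge0},\quad \|p_k\|=1,$$

with slope $h_k=\langle G_k,D_k\rangle>0$. It stops if $G_k=0$. The step sizes are *admissible* if, for some fixed $\beta\in(0,1)$,

$$t_k\ge\beta h_k/L\qquad\text{and}\qquad f(X_k)-f(X_{k+1})\ge\beta t_kh_k. \tag{1}$$

This covers Wolfe line searches, and the rule $t_k=\alpha h_k/L$ with $\alpha\in(0,2)$ studied by Shumaylov et al. (2026). It also covers exact line search, whose decrease is at least $\max(h_k^2/2L,\ \mu t_k^2/2)\ge t_kh_k/(2\sqrt\kappa)$.

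A *filter* is a function $\phi$ that is positive and continuous on $(0,1]$, with $\phi(0):=0$. It prescribes $p_{k,i}\propto\phi(\sigma_{k,i}/\|G_k\|)$. `Freon` is the filter $x^{1-2c}$, with the pseudoinverse convention at zero.

For $\epsilon\in(0,1/2]$, let $T_\epsilon$ be the first $k$ with $f(X_k)-f(X_\star)\le\epsilon\,(f(X_0)-f(X_\star))$. The results of this section are proved in Appendices B and C.

### 2.1 Limitations of the Angle Condition

The convergence theorem of Shumaylov et al. (2026) needs a positive lower bound on $h_k/\|G_k\|$ that holds for every spectrum. For `Freon` with $c>1/2$ and $\sigma=(1,\dots,1,x)$, this ratio is $O(x^{2c-1}+x)$, which vanishes with $x$. That theorem therefore covers `Freon` only for $c\le1/2$, however the update is normalized. The following result has no such restriction.

**Theorem 2.1 (Convergence Without an Angle Condition).** *Consider spectral descent with admissible steps. Suppose there is $x_0\in(0,1]$ such that, for all $k$,*

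$$\sum_{i=1}^r p_{k,i}\min\big(\sigma_{k,i},\,x_0\|G_k\|\big)\le\frac{\beta}{4\kappa}\,h_k. \tag{2}$$

*Then $X_k\to X_\star$. Moreover, there is $C=C(r,\kappa,\beta,x_0)$ such that, for all $\delta,\epsilon\in(0,1/2]$,*

$$\#\{k<T_\epsilon:\ h_k\ge\delta\|G_k\|\}\le C\log^r(1/\delta)\log(1/\epsilon).$$

**Note 2.2.** Any uniform angle bound implies (2), since the left side is at most $\sqrt r\,x_0\|G_k\|$. The classical sufficient-decrease argument bounds the same count by a multiple of $\delta^{-2}\log(1/\epsilon)$.

### 2.2 Freon

For filters, Theorem 2.1 reaches the exact boundary of convergence.

**Theorem 2.3 (Convergent Filters).** *For a filter $\phi$, the following are equivalent.*

1. *For every matrix size, every smooth strongly convex $f$, every $X_0$ and all admissible steps, $X_k\to X_\star$.*
2. *$x\phi(x)\to0$ as $x\downarrow0$.*

*In particular, `Freon` has property 1 if and only if $c<1$. For $c\ge1$ and $r\ge3$, it can freeze on $f(X)=\frac12\|X\|^2$ with exact line search.*

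Convergence for $c>1/2$ depends on curvature. Without it, the threshold for the step rule $t_k\propto h_k$ falls back to `Muon`.

**Proposition 2.4 (Convexity Is Not Enough).** *Let $1/2<c<1$ and $\alpha>0$, and let $p$ be an even integer with $(p-1)(2c-1)\ge1$. Run `Freon` on the convex polynomial $f(X)=\frac1p\operatorname{tr}\big((XX^\top)^{p/2}\big)$ with $0<t_k\le\alpha h_k$. For every full-rank $X_0$ close enough to the minimizer $0$,*

$$\sigma_1(X_k)\ge\sigma_1(X_0)-\sigma_r(X_0)\quad\text{for all }k.$$

For example, when $r\ge2$, both $c=2/3$ and $c=3/4$ freeze on $\frac14\|XX^\top\|^2$ from almost every small initialization.

### 2.3 Regularized Freon

The implementation of Shumaylov et al. (2026) adds a small multiple of the identity to the normalized Gram matrix. This corresponds to the filter $\phi_\nu(x)=x(x^2+\nu)^{-c}$, where we take $\nu\in(0,1/2]$. Every exponent now converges, but the threshold remains visible in the rate.

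**Theorem 2.5 (Regularized Freon).** *Use the filter $\phi_\nu$ with admissible steps. There is $C=C(r,\kappa,\beta,c)$ such that, for every $f$ and $X_0$,*

$$T_\epsilon\le\begin{cases}C\log^r(1/\nu)\,\log(1/\epsilon),&1/2\le c<1,\\[2pt] C\,\nu^{-c}\log(1/\epsilon),&c\ge1.\end{cases}$$

*If $c\ge1$, $r\ge4$ and $\nu$ is small enough, then exact line search on $\frac12\|X\|^2$ has a starting point with $T_\epsilon\ge\nu^{-c}\log(1/\epsilon)/(8r)$.*

**Note 2.6.** The first bound cannot be obtained one step at a time. For $1/2<c<1$, a normalized singular value equal to $\sqrt\nu$ limits the relative decrease of that step to $O(\nu^{2c-1})$. The theorem shows that such steps cannot persist.

## 3 Theoretical Observations

Why should a trajectory leave a region where its direction is almost useless? We first isolate the mechanism, and then study its cost and its breakdown on quadratics. From here on we rescale $f$ so that $L=1$ and $\mu=1/\kappa$.

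### 3.1 The Overshoot

Take $f=\frac12\|X\|^2$ and $X=\operatorname{diag}(1,y)$ with $y$ small. Exact line search makes the next gradient orthogonal to $\operatorname{diag}(1,y^{1-2c})$, so the ratio of the singular values moves from $y$ to $y^{2c-1}$. For $c<1$ this is a large increase. For a general loss, however, one step may repair one singular value and destroy another. We need a statement about many steps at once.

Fix $\gamma\in(0,1]$ and $\rho>0$. We say that step $k$ *overshoots* if

$$f(X_{k+1})-f(X_k)+t_kh_k\ \ge\ \gamma t_k^2+t_k\sum_i p_{k,i}\min(\sigma_{k,i},\rho). \tag{3}$$

In words, the curvature paid along the step exceeds the descent supplied by the spectrum below $\rho$.

A *run* is a nonempty interval $I$ of consecutive overshooting steps. We write $\ell_1(I)=\sum_{k\in I}t_k$ for its length, and $\ell_2(I)=(\sum_{k\in I}t_k^2)^{1/2}$. Its *final gradient* is the gradient after its last step. For an infinite run of finite length, it is the gradient at the limit point.

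**Lemma 3.1 (Footprint).** *Let $a=\frac12\sqrt{\gamma\mu/r}$ and $b=32\sqrt r/\gamma$. If a run has $\ell_1\le\rho/2$, then its final gradient has a singular value in $[\,a\ell_2,\ b\ell_1^3/\ell_2^2\,]$.*

A freezing trajectory would take overshooting steps at infinitely many scales. We show that each scale would leave its own footprint in the limiting gradient, which has only $r$ singular values.

The main technical step is to prove that the length of a run is at most a constant times its largest step (Lemma B.2). The form of this bound, and of the resulting count of steps, was suggested by Güntürk and Thao (2019). They prove such estimates for products of relaxed projections onto finitely many subspaces. Here the singular subspaces rotate freely, and our induction is on the number of small singular values.

### 3.2 Rates in a Random Feature Model

Following Davis and Drusvyatskiy (2025) and Shumaylov et al. (2026), consider

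$$f(X)=\tfrac12\operatorname{tr}(EHE^\top),\qquad E=X-X_\star,\qquad \kappa^{-1}I\preceq H\preceq I. \tag{4}$$

Let $t_k^\star$ be the exact line-search step. The *randomized line search* takes $t_k=\xi_kt_k^\star$, with $\xi_k$ independent and uniform on $[1/2,1]$. The randomness keeps steps from landing too close to a singular gradient. Define

$$\omega=\frac c{1-c},\qquad \Psi_k=\sum_i\Big(\frac{\|G_k\|}{\sigma_{k,i}}\Big)^{4c-2},\qquad r_c=r\Big(1+\int_1^rz^{4c-4}\,dz\Big).$$

Thus $r_c$ has order $r$ for $c<3/4$, order $r\log r$ for $c=3/4$, and order $r^{4c-2}$ for $c>3/4$.

**Theorem 3.2 (The Price of Inversion).** *Let $1/2<c<1$ and $r\ge2$. Run unregularized `Freon` on (4) with the randomized line search. If $G_0$ has full rank, then for an absolute constant $C$,*

$$\mathbb E\,T_\epsilon\le1+\omega\log(1+\log\Psi_0)+(C\kappa^3r_c)^{\omega}\,\kappa\log(1/\epsilon).$$

*Conversely, for $H=I$ there is a full-rank starting point, with $\Psi_0$ polynomial in $r$, such that $T_{1/8}\ge(r-1)^\omega/8$ almost surely.*

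At fixed $\kappa$, the worst-case dependence on the rank is therefore $r^2$ for $c=2/3$, and $r^3$ up to logarithms for $c=3/4$. For `Muon` it is at most $r$ (Lau et al., 2025; Shulgin et al., 2026). A nearly singular initial gradient causes only a doubly logarithmic delay.

### 3.3 The Equivariant Endpoint

The failure at $c=1$ is not confined to special starting points. Let $S_k=E_kHE_k^\top$, so that $f(X_k)=\frac12\operatorname{tr}S_k$.

**Theorem 3.3 (Frozen Loss).** *In (4), let $c=1$, or let $c>1$ and $H=I$. Suppose that $0<t_k\le t_k^\star$ and that every $G_k$ has full rank. Then, for all $k$,*

$$f(X_k)\ \ge\ \frac12\sum_{i=1}^r\Big(\lambda_i(S_0)-\frac2r\operatorname{tr}S_0\Big)_+.$$

*Under the randomized line search, these hypotheses hold almost surely if $G_0$ has full rank.*

For $H=I$ and a large square Gaussian $E_0$, the Marchenko–Pastur law shows that this bound, as a fraction of $f(X_0)$, tends to

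$$\frac1{2\pi}\int_2^4(x-2)\sqrt{\frac{4-x}{x}}\,dx=\frac2\pi-\frac12\approx13.7\%.$$

The overshoot does not disappear entirely at $c=1$. Every nonzero singular value then supplies the same share of the descent, so freezing requires the small ones to make up at least half of the spectrum.

**Proposition 3.4 (Half of the Spectrum).** *Run `Freon` with $c=1$ and exact line search on any strongly convex quadratic. At every limit point, the gradient has rank at most $r/2$.*

## 4 Conclusion

Inverted spectra converge on strongly convex losses for a reason that no bound on a single step can show: their short steps repair the spectrum that caused them. This works for every filter that grows more slowly than the pseudoinverse, and it fails exactly where `Freon` becomes equivariant. Appendix A lists the limitations of our analysis. One question stands out: does the repair survive momentum, when the matrix being inverted is no longer the current gradient?

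## A Limitations

1. **Scope.** We treat exact gradients, no momentum, and steps that scale with the slope $h_k$. With a fixed step length, even `Muon` does not converge (Gonon et al., 2026). Our results make no prediction about language-model training.
2. **Constants.** The proof of Theorem 2.1 gives a constant that is doubly exponential in $r$. Theorem 2.5 is therefore a statement about small $\nu$ at fixed size. We obtain polynomial constants only for the model (4).
3. **Sharpness.** The two bounds of Theorem 3.2 differ polynomially for $c>3/4$. We do not claim that its power of $\kappa$, or the power of the logarithm in Theorem 2.1, is optimal.

## B Overshoot Proofs

In this appendix $L=1$. The constants $a,b,K,C_1$ depend only on $r,\mu,\gamma$, and in particular not on $\rho$.

### B.1 Footprints

**Lemma B.1.** *Let $G=U\operatorname{diag}(\sigma)V^\top$ be an SVD, and let $D=U\operatorname{diag}(p)V^\top$ with $p\ge0$ and $\|p\|=1$. Suppose that $\|G-A\|\le d$, and that all nonzero singular values of $A$ are at least $s>0$. Then*

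$$\langle G-A,D\rangle\le\sum_ip_i\min(\sigma_i,d)+4\sqrt r\,d^2/s.$$

*Proof.* Let $u_i,v_i$ be the singular vectors of $G$. We always have $u_i^\top(G-A)v_i\le d$. If $\sigma_i<d$, then $\|Av_i\|\le2d$ and $\|A^\top u_i\|\le2d$. Since $A=AA^\dagger A$,

$$|u_i^\top Av_i|=|(A^\top u_i)^\top A^\dagger(Av_i)|\le4d^2/s.$$

In both cases $u_i^\top(G-A)v_i\le\min(\sigma_i,d)+4d^2/s$. Multiply by $p_i$, sum, and use $\sum_ip_i\le\sqrt r$. ∎

*Proof of Lemma 3.1.* Suppose the final gradient $G$ has no singular value in the interval. Obtain $A$ from $G$ by setting the singular values below $a\ell_2$ to zero. Then $\|G-A\|\le\sqrt r\,a\ell_2\le\ell_1$, and all nonzero singular values of $A$ exceed $b\ell_1^3/\ell_2^2$. Throughout the run, $\|G_k-A\|\le2\ell_1\le\rho$.

Consider the tilted loss $W(X)=f(X)-\langle A,X\rangle$. By (3) and Lemma B.1 with $d=2\ell_1$,

$$
\begin{aligned}
W(X_{k+1})-W(X_k)&=f(X_{k+1})-f(X_k)+t_kh_k-t_k\langle G_k-A,D_k\rangle\\
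&\ge\gamma t_k^2-\frac{16\sqrt r\,\ell_2^2}{b\,\ell_1}\,t_k .
\end{aligned}
$$

Summing, $W$ increases over the run by at least $(\gamma-16\sqrt r/b)\ell_2^2=\gamma\ell_2^2/2$. But $W$ is $\mu$-strongly convex, and its gradient at the final point is $G-A$. Its final value therefore exceeds its minimum by at most $\|G-A\|^2/(2\mu)\le\gamma\ell_2^2/8$. This is a contradiction. ∎

### B.2 Runs of Short Steps

**Lemma B.2 (Length).** *There is an integer $K\ge1$ with the following property. Put $\tau_0=\rho/(2K+2)$. If all steps of a run are at most $\tau\le\tau_0$, then its length is at most $K\tau$.*

*Proof.* We construct integers $K_j\ge1$ and numbers $R_j\ge1$ for which the following holds. Singular values are counted with multiplicity.

> $(\mathrm P_j)$ If a finite run has all steps at most $\tau$, and $K_j\tau\le\ell_1\le\rho/2$, then its final gradient has at least $j$ singular values $\le R_j\tau$.

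The statement $(\mathrm P_0)$ is trivial, with $K_0=R_0=1$. Given $(\mathrm P_j)$, set

$$M=\lceil4R_j^4/a^4\rceil,\qquad \Lambda=M+(M+1)K_j,\qquad R'=4b(\Lambda+1)^3,$$

and define $K_{j+1}=2\Lambda$ and $R_{j+1}=R'+2\Lambda+1$. Let $I$ be a run as in $(\mathrm P_{j+1})$. After discarding initial steps, we may assume $2\Lambda\tau\le\ell_1(I)\le(2\Lambda+1)\tau$.

*Choosing a block.* Cut $I$ into consecutive blocks according to which interval $(2^{-s-1}\tau,2^{-s}\tau]$, $s\ge0$, contains the largest step so far. Each $s$ gives at most one block, and $\sum_s\Lambda2^{-s}\tau=2\Lambda\tau$. Hence some block $J$ has length at least $\Lambda\tau'$, where $\tau'=2^{-s}\tau$ is its scale. Its first step exceeds $\tau'/2$, and none of its steps exceeds $\tau'$. After discarding final steps of $J$, we may assume $\Lambda\tau'\le\ell_1(J)\le(\Lambda+1)\tau'$.

Every nonempty initial segment $J'$ of $J$ has $\ell_2(J')>\tau'/2$. By Lemma 3.1, its final gradient has a singular value in $[a\ell_2(J'),R'\tau']$. We now choose $J'$ so that this gradient also has $j$ singular values strictly below $a\ell_2(J')$.

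*Case 1: $a\ell_2(J)>R_j\tau'$.* Take $J'=J$ and apply $(\mathrm P_j)$, using $\Lambda\ge K_j$.

*Case 2: $a\ell_2(J)\le R_j\tau'$.* Put $\tau''=a\tau'/(2R_j)$. At most $\ell_2(J)^2/\tau''^2\le M$ steps of $J$ exceed $\tau''$. Removing them leaves at most $M+1$ runs, of total length at least $(\Lambda-M)\tau'=(M+1)K_j\tau'$. One of these runs has length at least $K_j\tau'\ge K_j\tau''$. Let $J'$ end where this run ends. By $(\mathrm P_j)$ applied to this run, the final gradient has $j$ singular values at most $R_j\tau''=a\tau'/2<a\ell_2(J')$.

In both cases, the final gradient of $J'$ has $j+1$ singular values at most $R'\tau$. The final gradient of $I$ is within $(2\Lambda+1)\tau$ of it. Singular values are 1-Lipschitz, so $(\mathrm P_{j+1})$ follows.

Take $K=K_{r+1}$. A run violating the lemma has a finite initial segment with length between $K\tau$ and $(K+1)\tau\le\rho/2$. By $(\mathrm P_{r+1})$, the final gradient of that segment has $r+1$ singular values, which is impossible. ∎

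A run whose largest step is $\tau\le\tau_0$ thus has $\ell_2\ge\tau$ and $\ell_1\le K\tau\le\rho/2$. By Lemma 3.1,

$$\text{its final gradient has a singular value in }[a\tau,\ bK^3\tau]. \tag{5}$$

**Lemma B.3 (Counting).** *Every run with all steps at most $\tau_0$ is finite. There is $C_1$ such that, for each integer $N\ge1$, at most $C_1N^r$ of its steps exceed $2^{-N}\tau_0$.*

*Proof.* An infinite run has finite length by Lemma B.2, so all its tails have the same final gradient. The largest steps of these tails are positive and tend to zero. By (5), this gradient has arbitrarily small positive singular values, which is impossible.

For the count, say that a step has *level* $s$ if its length lies in $(2^{-s-1}\tau_0,2^{-s}\tau_0]$. After each step, let $n_s$ be the number of level-$s$ steps since the last step of smaller level, or since the start of the run if there is none. Lemma B.2 gives $n_s\le2K$.

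If $n_s>0$, apply (5) to the stretch that defines $n_s$. The current gradient then has a singular value in $[a2^{-s-1}\tau_0,\ bK^32^{-s}\tau_0]$. A given number lies in these intervals for at most $w=1+\lceil\log_2(2bK^3/a)\rceil$ values of $s$, and these values are consecutive. So the support of $(n_0,\dots,n_{N-1})$ is covered by $r$ intervals of $w$ integers. This vector therefore takes at most $N^r(2K+1)^{rw}$ values.

A step of level $s<N$ raises $n_s$ by one and leaves $n_0,\dots,n_{s-1}$ unchanged. It thus increases the vector strictly in lexicographic order. A step of level at least $N$ does not change the vector. We may take $C_1=(2K+1)^{rw}$. ∎

### B.3 Convergence

*Proof of Theorem 2.1.* Fix $F>0$, and consider the interval of iterations with $F/2<f(X_k)-f(X_\star)\le F$. Call it a phase. Within the phase, strong convexity gives $\|G_k\|\ge g:=\sqrt{\mu F}$.

Put $\rho=x_0g$ and $\gamma=\mu/4$. The left side of (3) is at least $\mu t_k^2/2$. By (2) and (1),

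$$\sum_ip_{k,i}\min(\sigma_{k,i},\rho)\le\beta\mu h_k/4\le\mu t_k/4.$$

Hence every step of the phase overshoots.

Since $f$ decreases, strong convexity also gives $h_k\ge\mu t_k/2$. By (1), step $k$ lowers $f$ by at least $\beta\mu t_k^2/2$. The number of steps in the phase that exceed $\tau_0=x_0g/(2K+2)$ is therefore at most

$$M_1=\frac{2F}{\beta\mu\tau_0^2}=\frac{2(2K+2)^2}{\beta\mu^2x_0^2},$$

which does not depend on $F$. The other steps form at most $M_1+1$ runs, each finite by Lemma B.3. So every phase is finite, and $X_k\to X_\star$.

If $h_k\ge\delta\|G_k\|$, then $t_k\ge\beta\delta g>2^{-N}\tau_0$ for $N=\lceil\log_2(1/(\beta\delta))\rceil$. A phase contains at most $M_1+(M_1+1)C_1N^r$ such steps. Finally, the iterations before $T_\epsilon$ are covered by $\lceil\log_2(1/\epsilon)\rceil$ phases. ∎

*Proof of Proposition 3.4.* Suppose the gradient at a limit point $\bar X$ has rank $j>r/2$. Let $2s$ be its smallest positive singular value, and put $\rho=s/(4r)$.

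If $\|X_k-\bar X\|\le s$, the top $j$ singular values of $G_k$ are at least $s$. Since $c=1$, each nonzero singular value has $\sigma_{k,i}p_{k,i}=h_k/\operatorname{rank}G_k$. Hence

$$\sum_ip_{k,i}\min(\sigma_{k,i},\rho)\le\Big(1-\frac jr+\frac1{4r}\Big)h_k\le\Big(\frac12-\frac1{4r}\Big)h_k.$$

With exact line search on a quadratic, the left side of (3) equals $t_kh_k/2$, and $h_k\ge\mu t_k$. Every step that starts in this ball therefore overshoots, with $\gamma=\mu/(4r)$.

Each step lowers $f$ by at least $\mu t_k^2/2$, so $t_k\to0$. Choose $k_0$ with $\|X_{k_0}-\bar X\|\le s/2$ and $t_k\le\tau_0$ for all $k\ge k_0$. By Lemma B.2, the path from $X_{k_0}$ to a first exit from the ball would have length at most $\rho/2<s/2$. So there is no exit, and the steps $k\ge k_0$ form an infinite run. This contradicts Lemma B.3. ∎

## C Methods Proofs

### C.1 An Invariant Plane

Let $f=\frac12\|X\|^2$, so that $G=X$. Put $B_1=\operatorname{diag}(1,0,\dots,0)$ and $B_2=\operatorname{diag}(0,1,\dots,1)/\sqrt{r-1}$. Consider

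$$X=\|X\|(\cos\theta\,B_1+\sin\theta\,B_2),\qquad0<\theta<\pi/4,\qquad x=\frac{\sin\theta}{\sqrt{r-1}}.$$

A filter $\phi$ gives $D=\sin\psi\,B_1+\cos\psi\,B_2$, where $\psi\in(0,\pi/2)$ satisfies

$$\frac{\tan\psi}{\tan\theta}=\frac{\cos\theta\;\phi(\cos\theta)}{(r-1)\,x\phi(x)}. \tag{6}$$

Suppose $\psi\le\theta$. The component of $X$ along $D$ is $h=\|X\|\sin(\theta+\psi)$. The orthogonal component has norm $\|X\|\cos(\theta+\psi)$, and a step does not change it. The step to polar angle $\theta'\in[-\psi,\theta)$ therefore satisfies

$$\frac th=1-\frac{\tan(\theta'+\psi)}{\tan(\theta+\psi)},\qquad\|X-tD\|\ge\|X\|\cos2\theta. \tag{7}$$

Exact line search is $t=h$, that is, $\theta'=-\psi$. The dynamics is symmetric under $\theta\mapsto-\theta$.

### C.2 Filters

*Proof of Theorem 2.3.* Assume property 2. The largest normalized singular value is at least $r^{-1/2}$. So the left side of (2), divided by $h_k$, is at most

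$$\frac{r\,\sup_{0<y\le1}\phi(y)\min(y,x_0)}{\min_{r^{-1/2}\le y\le1}\,y\phi(y)}.$$

For any $y_0\in(0,1)$, the supremum is at most $\sup_{y\le y_0}y\phi(y)+x_0\max_{[y_0,1]}\phi$. Choosing first $y_0$ and then $x_0$ small gives (2), and Theorem 2.1 applies.

Now assume property 2 fails. Then there is $\delta>0$ such that $x\phi(x)\ge\delta$ for arbitrarily small $x$. Choose $r\ge2$ with $(r-1)\delta\ge\max_{[1/2,1]}\phi$. Choose angles $\theta_k\in(0,\pi/4)$ with $\theta_{k+1}\le\theta_k/2$, whose values of $x$ satisfy $x\phi(x)\ge\delta$. By (6), $\psi_k\le\theta_k$.

Let step $k$ go from angle $\theta_k$ to angle $\theta_{k+1}$. We have $\theta_{k+1}+\psi_k\le\frac34(\theta_k+\psi_k)$. By (7) and convexity of the tangent, $h_k/4\le t_k\le h_k$. The decrease is $t_kh_k-t_k^2/2\ge t_kh_k/2$, so the steps are admissible with $\beta=1/4$. Yet $\|X_k\|\ge\|X_0\|\prod_{i\ge0}\cos2\theta_i>0$ for all $k$.

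For `Freon`, $x\phi(x)=x^{2-2c}$, which gives the threshold. If $c\ge1$ and $r\ge3$, the ratio (6) equals $(x/\cos\theta)^{2c-2}/(r-1)\le1/2$. Exact line search then at least halves $|\tan\theta_k|$ at each step, and the same product is positive. ∎

*Proof of Proposition 2.4.* Let $x_1\ge\dots\ge x_r>0$ be the singular values of $X$, and put $u=(p-1)(2c-1)\ge1$. The gradient has the same singular vectors as $X$, and singular values $x_i^{p-1}$. A step maps $x_i$ to $x_i-\eta x_i^{-u}$, where

$$0<\eta\le\alpha\,\frac{\sum_ix_i^{(p-1)(2-2c)}}{\sum_ix_i^{-2u}}\le\alpha r\,x_1^{(p-1)(2-2c)}\,x_r^{2u}.$$

Suppose $x_1\le1$ and $\alpha r\,x_1^{(p-1)(2-2c)}\le1/2$. Then every decrement is at most $x_r^u/2\le x_r/2$. All $x_i$ decrease and stay positive, so these assumptions persist. Smaller values decrease by more, so the order is preserved and $x_1-x_r$ never decreases. ∎

### C.3 Regularization

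*Proof of Theorem 2.5.* Write $y=\sigma/\|\sigma\|$ and $w_i=(y_i^2+\nu)^{-c}\in[2^{-c},\nu^{-c}]$. Then

$$\frac{h^2}{\|G\|^2}=\frac{(\sum_iw_iy_i^2)^2}{\sum_iw_i^2y_i^2}\ge\frac{\min_iw_i}{\max_iw_i}\ge(\nu/2)^c. \tag{8}$$

Each step lowers $f$ by at least $\beta^2h_k^2\ge2\mu\beta^2(\nu/2)^c\,(f(X_k)-f(X_\star))$. This proves the upper bound for $c\ge1$.

For $1/2\le c<1$, we have $\phi_\nu(y_i)\min(y_i,x_0)\le x_0^{2-2c}$ and $\sum_iy_i\phi_\nu(y_i)\ge1/2$. So (2) holds once $2rx_0^{2-2c}\le\beta/(4\kappa)$, a choice that does not depend on $\nu$. By (8), every iteration has $h_k\ge(\nu/2)\|G_k\|$. Apply Theorem 2.1 with $\delta=\nu/2$.

For the lower bound, consider the ratio (6) for $\phi_\nu$. It tends to infinity as $x\downarrow0$. At $x=\nu^{c/2}$ we have $x\phi_\nu(x)=(1+\nu^{c-1})^{-c}$. This equals $1/2$ if $c=1$, and tends to $1$ as $\nu\to0$ if $c>1$. At the same point, the numerator of (6) tends to $1$. For $r\ge4$ and small $\nu$, the ratio there is thus below $1$.

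By continuity, some $x\le\nu^{c/2}$ has $\psi=\theta$. From this point, exact line search alternates between the angles $\pm\theta$. For small $\nu$, each step multiplies $f$ by

$$\cos^22\theta\ge1-4r\nu^c\ge e^{-8r\nu^c}.\qquad∎$$

## D Random Feature Proofs

In (4) we have $G=EH$. Let $G=U\Sigma V^\top$ have full rank, with $\Sigma$ of size $r\times r$. Write a `Freon` step as $E_+=E-\eta U\Sigma^{1-2c}V^\top$, and let $\eta^\star$ be the exact line-search value of $\eta$. Since $H\preceq I$ and $f$ is quadratic,

$$\eta^\star\ge\frac{\sum_i\sigma_i^{2-2c}}{\sum_i\sigma_i^{2-4c}},\qquad f-f_+\ge\frac\eta2\sum_i\sigma_i^{2-2c}\quad\text{for }0<\eta\le\eta^\star. \tag{9}$$

The first inequality is an equality when $H=I$.

Put $Q=V^\top HV$, so that $\kappa^{-1}I\preceq Q\preceq I$. Choose $Z=[z_1,\dots,z_r]$ with $Z^\top QZ=I$ and $\Sigma^{2c}z_j=\lambda_jQz_j$. Then $\lambda_j>0$ and $\|Z\|_{\rm op}\le\sqrt\kappa$. The matrix

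$$N=U^\top G_+V=\Sigma^{1-2c}(\Sigma^{2c}-\eta Q)$$

satisfies $\sigma_i(G_+)\ge\sigma_i(N)$. If $\eta$ is none of the $\lambda_j$, then $N$ is invertible, with

$$N^{-1}=ZM,\qquad M=\operatorname{diag}\big((\lambda_j-\eta)^{-1}\big)\,Z^\top\Sigma^{2c-1}. \tag{10}$$

In particular, for every $c$, the randomized line search preserves full rank almost surely.

### D.1 Proof of Theorem 3.2

Let $s=4c-2\in(0,2)$. Note that $s/(2c)=1-1/\omega$, that $\omega\ge1$, and that $\Psi_k\ge1$.

**Progress.** We have $\sum_i\sigma_i^{2-2c}\ge\|G\|^{2-2c}$ and $2f/\kappa\le\|G\|^2\le2f$. With $\eta=\xi\eta^\star$ and $\xi\ge1/2$, (9) gives

$$\eta^\star\ge\frac{\|G\|^{2c}}{\Psi},\qquad f_+\le\Big(1-\frac1{2\kappa\Psi}\Big)f,\qquad\|G_+\|\le\sqrt\kappa\,\|G\|. \tag{11}$$

The loss stays above $\epsilon f(X_0)$ before time $T_\epsilon$. Hence, on every trajectory,

$$\sum_{k<T_\epsilon}\Psi_k^{-1}\le1+2\kappa\log(1/\epsilon). \tag{12}$$

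**Conditioning after one step.** By Hölder's inequality,

$$\|\Sigma^{2c-1}z_j\|\le\|\Sigma^{2c}z_j\|^{1-\frac1{2c}}\,\|z_j\|^{\frac1{2c}}\le\sqrt\kappa\,\lambda_j^{1-\frac1{2c}}.$$

By concavity, $\operatorname{tr}\big((MM^\top)^{s/2}\big)\le\sum_j\big((MM^\top)_{jj}\big)^{s/2}$. Put $x_j=\lambda_j/\eta^\star$ and $\zeta_j=x_j^{1-1/(2c)}/|x_j-\xi|$. Then (10) yields

$$\sum_i\sigma_i(G_+)^{-s}\le\kappa^{s}\,(\eta^\star)^{-s/(2c)}\sum_j\zeta_j^s.$$

Combining this with (11),

$$\Psi_+\le\kappa^3\,\Psi^{1-1/\omega}\sum_j\zeta_j^s. \tag{13}$$

**Averaging over $\xi$.** If $x_j>2$, then $\zeta_j\le2$. Otherwise $\zeta_j\le2/|x_j-\xi|$. In either case, $\mathbb P(\zeta_j>z)\le8/z$ for all $z>0$. With $\Gamma=\max(1,\max_j\zeta_j/r)$, we have

$$\sum_j\zeta_j^s\le\Gamma^2\sum_j\min(\zeta_j,r)^s.$$

A union bound gives $\mathbb P(\log\Gamma>y)\le8e^{-y}$ for $y>0$, so $\mathbb E\log\Gamma\le8$. Also,

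$$\mathbb E\min(\zeta_j,r)^s\le1+8s\int_1^rz^{s-2}\,dz\le16\,r_c/r.$$

By Jensen's inequality, $\mathbb E\log\sum_j\zeta_j^s\le16+\log(16r_c)$.

**Drift.** Let $Y_k=\log\Psi_k\ge0$, $B=16+\log(16\kappa^3r_c)$ and $Y^*=\omega(B+1)$. Write $\mathbb E_k$ for the expectation given $X_0,\dots,X_k$. By (13),

$$\mathbb E_kY_{k+1}\le(1-1/\omega)Y_k+B.$$

This has two consequences. First, for $k_0=\lceil\omega\log(1+Y_0)\rceil$, we have $\mathbb EY_{k_0}\le1+\omega B\le Y^*$. Second,

$$\mathbb E_kY_{k+1}-Y_k\le-1+\frac{Y^*-Y_k}{\omega}\le-1+\frac{e^{Y^*}}{\Psi_k}.$$

Sum the last inequality over $k_0\le k<\min(T_\epsilon,k_1)$, take expectations, and let $k_1\to\infty$. Using $Y_k\ge0$ and (12),

$$\mathbb E\,(T_\epsilon-k_0)_+\le Y^*+e^{Y^*}\big(1+2\kappa\log(1/\epsilon)\big)\le5\,e^{Y^*}\kappa\log(1/\epsilon).$$

Since $e^{Y^*}=(16e^{17}\kappa^3r_c)^\omega$, this is the upper bound.

**Lower bound.** Let $H=I$, $y_0=(r-1)^{-1/(2-2c)}$ and $E_0=\operatorname{diag}(1,y_0,\dots,y_0)$. Then $f(X_0)\le1$, and $\Psi_0$ is polynomial in $r$. Almost surely, the iterates have the form $\operatorname{diag}(x,\pm y,\dots,\pm y)$ with $y>0$.

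Suppose $1/2\le x\le1$ and $y\le y_0$. The equality case of (9) gives

$$\eta\le y^{4c-2}\big(y_0^{2-2c}+y^{2-2c}\big)\le2y_0^{2c}=2(r-1)^{-\omega}.$$

Hence $y-\eta y^{1-2c}$ lies in $[-y^{2c-1}y_0^{2-2c},\,y]$, so the new value of $y$ is again at most $y_0$. Meanwhile $x$ decreases by $\eta x^{1-2c}\le4(r-1)^{-\omega}$. By induction, $x_k\ge1/2$ for all $k\le(r-1)^\omega/8$. For these $k$, we have $f(X_k)>1/8\ge f(X_0)/8$. ∎

### D.2 Proof of Theorem 3.3

Expand $S_+=E_+HE_+^\top$ and drop the positive semidefinite term in $\eta^2$. Together with (9), this gives

$$S_+\succeq S-2\eta\,U\Sigma^{2-2c}U^\top,\qquad\operatorname{tr}S-\operatorname{tr}S_+\ge\eta\sum_i\sigma_i^{2-2c}.$$

Order eigenvalues decreasingly. For $j\le r$, let $P$ project onto the top $j$ eigenvectors of $S$. We claim that

$$\operatorname{tr}\big(PU\Sigma^{2-2c}U^\top\big)\le\frac jr\sum_i\sigma_i^{2-2c}.$$

For $c=1$, the left side is at most $j$, and the right side equals $j$. For $c>1$ and $H=I$, we have $S=U\Sigma^2U^\top$, so the left side is the sum of the $j$ smallest numbers $\sigma_i^{2-2c}$. This proves the claim.

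By Ky Fan's maximum principle,

$$\sum_{i\le j}\lambda_i(S_+)\ge\operatorname{tr}(PS_+)\ge\sum_{i\le j}\lambda_i(S)-\frac{2j}r\big(\operatorname{tr}S-\operatorname{tr}S_+\big).$$

Telescoping gives

$$2f(X_k)\ge\sum_{i\le j}\lambda_i(S_k)\ge\sum_{i\le j}\Big(\lambda_i(S_0)-\frac2r\operatorname{tr}S_0\Big).$$

Maximizing over $j$ proves the bound. The almost sure preservation of full rank was shown after (10). ∎
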